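\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[left=2cm,right=2cm]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lema}{Lemma}

\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\Var{\mathbf{Var}}
\def\X{\mathcal{X}}
\def\G{\mathcal{G}}
\def\F{\mathcal{F}}
\def\va{\varepsilon}

\title{\bf The Sharp Constant 3 in Talagrand's Inequality\\ for Reversible Markov Chains under a Drift Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adamczak and Bednorz bounded the supremum $Z$ of the absolute value of an empirical process of a strongly aperiodic, geometrically ergodic Markov chain by $(1+\eta)\E Z$, a Gaussian term and a remainder which is logarithmic in the sample size. We construct a reversible chain for which their logarithmic factor is optimal, and stays optimal when $1+\eta$ is replaced by any constant smaller than $3$. This threshold is exact. For every reversible chain satisfying their assumptions, the inequality with $3\E Z$ holds with one logarithm fewer, hence with none for bounded classes, and with the optimal Gaussian term. For one-sided suprema no multiple of the expectation gives such a gain.
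\\
AMS 2020 subject classifications: Primary 60E15, 60J05, secondary 60B11, 60K05\\
Keywords: reversible Markov chains, empirical processes, Talagrand's inequality, regeneration
\end{abstract}

\section{Introduction}

The subject of this paper is the upper tail of the random variable
\[
Z=\sup_{g\in\G}\Big|\sum_{i=0}^{n-1}(g(X_i)-\pi g)\Big|,
\]
where $(X_i)_{i\ge0}$ is a Markov chain with stationary distribution $\pi$ and $\G$ is a countable class of measurable functions. We write $Z^+$ for the same supremum without the absolute value, and
\[
\sigma^2=\sup_{g\in\G}\sigma^2(g),\qquad \sigma^2(g)=\lim_{n\to\infty}\frac1n\Var_\pi\Big(\sum_{i=0}^{n-1}g(X_i)\Big).
\]
The model for bounds on $Z$ is the following result \cite{Tal}, quoted with constants which follow from \cite{Bou}.

\medskip
\noindent{\bf Talagrand's inequality} {\it If the $X_i$ are i.i.d. and $|g-\pi g|\le1$ for $g\in\G$, then for all $\eta,t>0$,
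\[
\P\Big(Z>(1+\eta)\E Z+\sigma\sqrt{2nt}+\Big(\frac13+\frac1\eta\Big)t\Big)\le e^{-t},
\]
and the same is true for $Z^+$.}
\medskip

Samson \cite{Sam} proved a version for uniformly ergodic chains, with a stronger notion of variance. For geometrically ergodic chains, inequalities involving $\sigma^2$ are due to Adamczak \cite{Ad} and to Adamczak and Bednorz \cite{AB}. They lose a power of $\log n$ in the last term. An example in \cite[Section 3.3]{Ad} shows that a logarithm is needed even for one bounded function, but the chain used there is not reversible. Reversible geometrically ergodic chains have a spectral gap, and then single bounded functions satisfy Bernstein inequalities with no logarithm \cite{Lez,Pau,JSF}. One might therefore expect reversibility to remove the loss for suprema as well. We show that this depends on the constant in front of $\E Z$.

Let us fix the setting. The chain is Harris ergodic, lives on a standard Borel space $\X$ and has transition function $P$. As in \cite{AB}, we assume strong aperiodicity: for some set $C$, probability measure $\nu$ and $\delta>0$,
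\begin{equation}\label{small}
P(x,\cdot)\ge\delta\nu\quad\text{for }x\in C,\qquad \pi(C)>0,\quad\nu(C)>0.
\end{equation}
We also assume the drift condition: for some $V\colon\X\to[1,\infty)$, $\lambda\in(0,1)$ and $b<\infty$,
\begin{equation}\label{drift}
PV-V\le-\lambda V+b1_C.
\end{equation}
The functions satisfy, for some $s\ge0$,
\begin{equation}\label{growth}
|g|\le(\log V)^s\quad\text{for all }g\in\G,
\end{equation}
which for $s=0$ means $|g|\le1$. The theorem on empirical processes in \cite[Section 5.2]{AB} then gives, for $n\ge2$ and $1\le t\le n/B$,
\begin{equation}\label{ABbound}
\P_x\Big(Z>(1+\eta)\E_xZ+(1+\eta)\sigma\sqrt{2nt}+Bt(\log n)^{s+1}+Bt^{s+1}\Big)\le Be^{-t},
\end{equation}
where $\eta>0$ is arbitrary and $B$ does not depend on $n$, $t$ or $\G$. Our first result is a lower bound.

\begin{theo}\label{thm:lower}
There is an irreducible reversible chain on a countable set, with a state $o$, which satisfies \eqref{small} and \eqref{drift} with $C=\{o\}$, $\nu=\delta_o$, $\delta=1/2$, $\lambda=1/4$, $b=1$, and has the following property.

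(i) For all $s\ge0$ and $0\le K<3$ there exist $c>0$ and $n_0$ such that, for all integers $n\ge n_0$ and $1\le k\le\sqrt n$, some finite class $\G$ satisfies \eqref{growth}, $n\sigma^2\le1$ and
\[
\P_o\Big(Z\ge K\E_oZ+ck(\log n)^{s+1}\Big)\ge c^k.
\]

(ii) With $Z^+$ in place of $Z$, the same holds for every $K\ge0$.
\end{theo}

At $K=3$ one logarithm disappears for every reversible chain.

\begin{theo}\label{thm:drift}
Consider a reversible Harris ergodic chain satisfying \eqref{small} and \eqref{drift}. For all $x\in\X$ and $s\ge0$ there is a constant $B$, depending only on $P,V,x,s$, such that for every countable class satisfying \eqref{growth} and all $n,t\ge1$,
\[
\P_x\Big(Z>3\E_xZ+\sigma\sqrt{2nt}+Bt(t+\log n)^s\Big)\le6e^{-t}.
\]
\end{theo}

We deduce this from a statement about bounded classes in which the dependence on the chain is explicit. Throughout, $L$ denotes a universal constant which may change from line to line, and $\pi_C=\pi(\cdot\,|\,C)$.

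\begin{theo}\label{thm:bounded}
Let $P$ be reversible with respect to $\pi$. Assume that for some $\gamma,\delta\in(0,1]$ and a set $C$ with $\pi(C)>0$,
\begin{equation}\label{gap}
\gamma\Var_\pi u\le\pi\big(u(I-P)u\big)\quad\text{for }u\in L^2(\pi),\qquad P(x,\cdot)\ge\delta\pi_C\quad\text{for }x\in C.
\end{equation}
Put $\Delta=2/(\pi(C)\min(\delta,\gamma))$. If $|g-\pi g|\le1$ for all $g\in\G$, then for all $n\ge1$ and $t>0$,
\[
\P_\pi\Big(Z>3\E_\pi Z+\sigma\sqrt{2nt}+L\Delta t\Big)\le4e^{-t}.
\]
\end{theo}

\paragraph{Remarks}

1. Consider, for classes bounded by one and $t\ge1$, the inequality
\[
\P_x\big(Z>K\E_xZ+B\sigma\sqrt{nt}+Bt\big)\le Be^{-t},
\]
where $B$ may depend on the chain and on $x$ in any way. By Theorems \ref{thm:lower} and \ref{thm:drift}, it holds for all reversible Harris ergodic chains satisfying \eqref{small} and \eqref{drift} if and only if $K\ge3$. For $Z^+$ it fails for every $K$, in contrast with the independent case.

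2. Theorem \ref{thm:lower} shows that $(\log n)^{s+1}$ in \eqref{ABbound} is optimal for every $s$, even among reversible chains. The simplified statement in the introduction of the arXiv version of \cite{AB} (Theorem 2 there) has $\log n$ in this place. For $s>0$ it has to be read with the power $s+1$ given by the detailed theorem.

3. The term $\sigma\sqrt{2nt}$ is optimal by the central limit theorem. The linear dependence on $\Delta$ in Theorem \ref{thm:bounded} is also optimal, even when $\gamma=1/2$ and $3$ is replaced by a larger constant (Proposition \ref{prop:delta}).

4. Here is the origin of the number $3$. A long excursion can be unusual although both of its halves are common. By reversibility, the sum over one half equals, up to a bounded error, the mean of a common excursion containing it, minus one half of the mean of another common excursion. This costs $2(1+\frac12)=3$. The same arithmetic appears in a theorem of Naor and Oleszkiewicz \cite{NO}: for independent vectors in a Banach space, $\inf_z\E(\|X-z\|+\|Y-z\|)\le3\E\|X-Y\|$, and $3$ is sharp. The values $1$ and $-1/3$ of our functions follow the pattern of their extremal vectors.

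5. Other work subsequent to \cite{AB} treats a single function \cite{Lem,DMNS}, gives bounds which do not involve the variance \cite{DG}, or assumes entropy conditions on the class \cite{BC}. We know of no earlier result on the best constant in front of $\E Z$ for reversible chains. Our upper bounds use the splitting technique \cite{AN,Num}, two stopping times modelled on Gundy's decomposition \cite{Gun}, and Marton's coupling method \cite{Mar} with a barycentric cost in the sense of \cite{GRST}.

\medskip
The lower bounds are proved in Section \ref{sec:lower}. In Section \ref{sec:exc} we show how to express rare excursions through common ones. Section \ref{sec:tool} turns this into an inequality for sums of independent excursions, from which Theorems \ref{thm:bounded} and \ref{thm:drift} are derived in Section \ref{sec:upper}.

\section{Lower bounds}\label{sec:lower}

We use two standard facts here and in Section \ref{sec:upper}. For a Harris ergodic chain, \eqref{small} and \eqref{drift} imply $\|P^i(x,\cdot)-\pi\|_{TV}\le BV(x)\varrho^i$ for some $B$ and $\varrho<1$ \cite[Theorem 15.0.1]{MT}. If the chain is also reversible, it follows that the first inequality in \eqref{gap} holds for some $\gamma>0$ \cite{RR,RT}. By the spectral theorem this inequality gives
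\begin{equation}\label{vargap}
\sigma^2(g)\le2\gamma^{-1}\pi(g^2).
\end{equation}

\subsection{A bouquet of coloured cycles}

For integers $j\ge4$ and $\ell\ge2$ put $q=2^{-j}$ and $M=2^{\ell^2}$. Let $\X_{j,\ell}$ consist of the triples
\[
(\text{label},\ \text{position},\ \text{colour})\in\{1,\ldots,M\}\times\{1,\ldots,2\ell-1\}\times\{1,\ldots,M\}.
\]
The state space is the disjoint union of all the $\X_{j,\ell}$ and a point $o$. Positions $0$ and $2\ell$ are identified with $o$, so each label corresponds to a cycle through $o$. The \emph{height} of position $i$ is $h=\min(i,2\ell-i)$. The transitions are as follows.
\begin{itemize}
\item From $o$ the chain enters $\X_{j,\ell}$ with probability $q^\ell$. It then chooses, uniformly and independently, a label, a colour and one of the positions $1$, $2\ell-1$. With the remaining probability it stays at $o$.
\item From a height $0<h<\ell$ it moves to the neighbouring position of height $h+1$ with probability $q$, and to that of height $h-1$ otherwise. From height $\ell$ it moves to either neighbour with probability $1/2$. Unless it arrives at $o$, it keeps its label and draws a fresh uniform colour.
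\end{itemize}

Since $\sum_{j\ge4,\ell\ge2}(e2^{-j})^\ell<1/10$, the chain is well defined and $P(o,o)\ge1/2$. It is a random walk on a weighted graph, hence reversible. Indeed, give each edge of a cycle between heights $h$ and $h+1$ the weight $\frac{q^\ell}{2M}(\frac q{1-q})^h$, spread this weight evenly over the colours, and put a loop of weight $P(o,o)$ at $o$.

Let $V(o)=1$ and $V=e^{\ell+h}$ on $\X_{j,\ell}$. Then $PV(o)\le1+e/10$, and elsewhere $PV\le(qe+e^{-1})V\le\frac34V$. Thus \eqref{drift} holds with $\lambda=1/4$ and $b=1$. Summing \eqref{drift} up to the first return to $o$ shows that the mean return time is at most $(V(o)+b)/\lambda=8$.

\subsection{Proof of Theorem \ref{thm:lower}}

Fix $\va\in(0,1/10]$, to be chosen at the end, and then $j\ge4$ so large that $(4q)^{1+\va}\le q$. Below, $n$ is large in terms of $\va$ and $s$, and $1\le k\le\sqrt n$.

\paragraph{Choice of the scale}
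Consider one excursion from $o$; a step from $o$ to $o$ also counts as an excursion. If it enters $\X_{j,\ell}$, let $U$ be its number of upward steps, including the first one, so that it spends $2U-1$ units of time in $\X_{j,\ell}$. Otherwise let $U=0$. If $U>i\ge1$, then $i$ of the $2i-1$ steps following the entrance go up. Hence
\[
\P(U>i)\le q^\ell(4q)^i,\qquad i\ge0.
\]
Let $p_\ell$ be the probability that the excursion reaches height $\ell$ in $\X_{j,\ell}$. Then $q^{2\ell-1}\le p_\ell\le q^\ell$ and $p_{\ell+1}\ge q^2p_\ell$. With $r=\lceil(1+\va)\ell\rceil$ we have $(4q)^r\le q^\ell$, and therefore
\begin{equation}\label{Utail}
\P(U>r)\le p_\ell/16,\qquad\E(U-r)_+\le p_\ell/8.
\end{equation}
Take the smallest $\ell\ge2$ with $np_\ell\le\va k$. Then
\begin{equation}\label{scale}
\va q^2k\le np_\ell\le\va k.
\end{equation}
It follows that $\ell/\log n$ lies between two positive constants depending only on $\va$. In particular $M\ge n^4$.

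\paragraph{The class}
Let $\beta=1/3$ for part (i) and $\beta=1$ for part (ii). For a label $u$ and a map $\chi$ from positions to colours, define a function $f_{u,\chi}$ which vanishes except on the states of $\X_{j,\ell}$ with label $u$, where
\[
f_{u,\chi}(u,i,y)=\begin{cases}1&\text{if }y=\chi(i),\\-\beta&\text{otherwise.}\end{cases}
\]
Let $\F$ consist of all sums of at most $k$ such functions with distinct labels, and let $\G=\ell^s\F$. Condition \eqref{growth} holds because $\log V\ge\ell$ on $\X_{j,\ell}$. By the symmetry of labels, the support of any $f\in\F$ has $\pi$-measure at most $k/M$. Thus $n|\pi f|\le1$, and \eqref{vargap} gives $n\sigma^2\le2nk\ell^{2s}/(\gamma M)\le1$ for the class $\G$. In the rest of the proof $Z$ and $Z^+$ refer to $\F$.

\paragraph{The expectation}
With probability at least $1-n^2/M$, no label and no colour is drawn twice in $\X_{j,\ell}$ before time $n$. On this event each $f\in\F$ is nonzero on at most $k$ excursions.

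Consider a completed excursion with label $u$ which does not reach height $\ell$. It visits at most $U$ different positions. As colours do not repeat, $f_{u,\chi}$ takes the value $1$ at most $U$ times on it. So the sum of $f_{u,\chi}$ over the excursion lies in
\[
[-\beta(2U-1),\ U-\beta(U-1)].
\]
For $\beta=1/3$ its absolute value is at most $(2U+1)/3\le(2r+1)/3+2(U-r)_+$. For $\beta=1$ the sum is at most $1$.

An excursion which reaches height $\ell$ contributes at most $2r+2(U-r)_+$ in absolute value. An excursion still in $\X_{j,\ell}$ at time $n-1$ contributes at most the time it has spent there, whose expectation is at most $\sum_ii\,\P(2U-1\ge i)\le2\E U^2\le1$. The centering and the exceptional event each add at most $1$ to the expectation. At most $n$ excursions are involved, so \eqref{Utail} and \eqref{scale} give, for $\beta=1/3$,
\begin{equation}\label{mean1}
\E_oZ\le k\frac{2r+1}3+2rnp_\ell+2n\E(U-r)_++3\le\Big(\frac23+4\va\Big)k\ell,
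\end{equation}
and, for $\beta=1$,
\begin{equation}\label{mean2}
\E_oZ^+\le k+2rnp_\ell+2n\E(U-r)_++3\le4\va k\ell.
\end{equation}

\paragraph{The deviation}
Call an excursion \emph{good} if it enters a cycle of $\X_{j,\ell}$ at one end, leaves at the other, and has $U\le r$. Reflection after the first visit to height $\ell$ shows that the first two conditions hold with probability $p_\ell/2$. By \eqref{Utail}, the probability $p$ of being good lies in $[p_\ell/4,p_\ell]$. A good excursion visits all $2\ell-1$ positions. Let $u$ be its label and let $\chi(i)$ be a colour it has at position $i$. Then the sum of $f_{u,\chi}$ over it is at least
\[
2\ell-1-\beta(2r-2\ell)\ge(2-2\va)\ell-3.
\]

Let $N=\lfloor n/100\rfloor$. By \eqref{scale}, exactly $k$ of the first $N$ excursions are good with probability at least
\[
(Np/k)^k(1-p)^N\ge\big(\va q^2/(800e)\big)^k.
\]
Condition on which $k$ they are. Together they last at most $2kr\le n/4$. The others have total mean duration at most $8N/(1-p)\le n/10$, so with conditional probability at least $1/2$ they last at most $n/2$. Labels are independent of positions, so with further conditional probability at least $1/2$ no label of $\X_{j,\ell}$ is drawn twice before time $n$. Adding the $k$ functions adapted to the good excursions, we obtain
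\[
\P_o\big(Z^+\ge(2-3\va)k\ell\big)\ge\tfrac14\big(\va q^2/(800e)\big)^k,
\]
and of course $Z\ge Z^+$.

Choose $\va$ so that $K(2/3+4\va)<2-3\va$ in part (i), which is possible since $K<3$, and so that $4K\va<2-3\va$ in part (ii). Comparing with \eqref{mean1} or \eqref{mean2} and multiplying by $\ell^s$ completes the proof. \qed

\subsection{Dependence on the minorization constant}

The next example uses a familiar source of non-concentration, the random walk on an expander of large girth.

\begin{prop}\label{prop:delta}
For every $K\ge1$ there is $c>0$ with the following property. For arbitrarily large $\Delta$ there are a finite chain, a class $\G$ and an integer $n$ satisfying the assumptions of Theorem \ref{thm:bounded} with $\gamma=1/2$, $C=\X$, $\delta=2/\Delta$, such that $n\sigma^2\le1$ and $\P_\pi(Z\ge K\E_\pi Z+c\Delta)\ge c$.
\end{prop}

\begin{proof}
Let $k=\lceil28K\rceil$, $n=k\ell$ with $\ell$ large, and $\delta=1/(kn)$. By \cite{LPS} there is a regular graph with degree at least $n^2$, girth greater than $2n$ and at least $4n^2$ vertices, whose random walk has second largest eigenvalue at most $1/2$. The chain jumps to a uniform vertex with probability $\delta$ and otherwise makes a step of the walk. With probability at least $1-2/k$ it neither jumps nor backtracks before time $n$. Given this event, its trajectory is a uniformly distributed simple path with $n$ vertices.

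Given a set $D$ of vertices, call such a path \emph{marked} if each of its $k$ consecutive segments of $\ell$ vertices meets $D$. If $D$ contains each vertex independently with probability $1/n$, the expected fraction of marked paths is at least $(2k)^{-k}$, while $\pi(D)>2/n$ has probability at most $1/(4n)$ by Chebyshev's inequality. So we can fix $D$ with $\pi(D)\le2/n$ for which this fraction is at least $\frac12(2k)^{-k}$.

Let $\G$ consist of the indicators of the vertex sets of marked paths. Then $n\pi g\le1/4$, and $n\sigma^2\le1$ by \eqref{vargap}. Moreover $Z\ge n-1$ with probability at least $\frac14(2k)^{-k}$.

By the girth condition, two simple paths with $n$ vertices intersect in a subpath, possibly empty. A subpath of a marked path containing $i$ points of $D$ has at most $(i+2)\ell$ vertices. The chain visits $D$ at most twice on average, so
\[
\E_\pi Z\le4\ell+2n/k+1\le7\ell\le n/(4K).
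\]
Hence $n-1\ge K\E_\pi Z+n/2$, and $n/2=\Delta/(4k)$.
\end{proof}

\section{Excursions of reversible Markov chains}\label{sec:exc}

\subsection{Notation and preliminaries}

Until Theorem \ref{thm:bounded} is proved we work under its assumptions. By monotone convergence we may take $\G$ finite. Let $\mathbf f=(g-\pi g)_{g\in\G}$ and let $\|\cdot\|$ be the maximum norm on $\mathbb R^\G$, so that $\|\mathbf f\|\le1$. Put
\[
Q(x,\cdot)=P(x,\cdot)-\delta1_C(x)\pi_C,\qquad a=\frac1{\delta\pi(C)}\le\Delta,\qquad\varpi=a\pi,
\]
and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\varpi)$. The sub-Markov kernel $Q$ is self-adjoint.

The Cauchy--Schwarz inequality gives $(\pi_Cu-\pi u)^2\le(\pi(C)^{-1}-1)\Var_\pi u$. Hence
\[
\pi(u^2)\le\frac2{\pi(C)}\Var_\pi u+2(\pi_Cu)^2\le\Delta\Big(\gamma\Var_\pi u+\delta\pi(C)(\pi_Cu)^2\Big)\le\Delta\,\pi\big(u(I-Q)u\big).
\]
Since $|\langle u,Qu\rangle|\le\langle|u|,Q|u|\rangle$, the operator norm of $Q$ is at most $1-1/\Delta$. So $G=\sum_{i\ge0}Q^i$ is a positive definite operator of norm at most $\Delta$.

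Let $W_x$ be the law of the path which starts at $x$, moves according to $Q$, and stops after a visit to $y$ with probability $\delta1_C(y)$. This path is finite for $\pi$-almost all $x$; null sets will be ignored. An \emph{excursion} is a path with law $\mu=\int W_x\,\pi_C(dx)$. For a finite path $e=(x_1,\ldots,x_\tau)$ let $e^*$ be its reversal, and write
\[
e_{\le i}=(x_1,\ldots,x_i),\qquad e_{\ge i}=(x_i,\ldots,x_\tau),\qquad S_u(e)=\sum_{i=1}^\tau u(x_i),\qquad S=S_{\mathbf f}.
\]
Note that $W_x(S_u)=Gu(x)$. On paths of length $l$ the measure $\mu$ equals
\[
\delta1_C(x_1)\,\varpi(dx_1)Q(x_1,dx_2)\cdots Q(x_{l-1},dx_l)\,\delta1_C(x_l).
\]
The symmetry of $\varpi(dx)Q(x,dy)$ shows that $\mu$ is invariant under reversal and that, for $F\ge0$,
\begin{equation}\label{bisect}
\int\sum_{i=1}^\tau F\big((e_{\le i})^*,e_{\ge i}\big)\,\mu(de)=\iiint F(y,z)\,W_x(dy)W_x(dz)\,\varpi(dx).
\end{equation}
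In particular $\mu(S_u)=\varpi(u)$ and $\mu(S_u^2)=\langle u,(2G-I)u\rangle$ for bounded $u$. If $f$ is a coordinate of $\mathbf f$, then $\pi_C(Gf)=\mu(S_f)=0$. Thus $(I-P)Gf=f$, and $\sigma^2(f)=\pi(f(2G-I)f)$. Therefore
\begin{equation}\label{moments}
\mu(\tau)=a,\qquad\mu(\tau^2)\le2a\Delta,\qquad\mu(S)=0,\qquad\mu(S_f^2)\le v:=a\sigma^2,\qquad\sigma^2\le2\Delta.
\end{equation}

\subsection{Cutting a rare excursion}

Set $(c_1,c_2,c_3,c_4)=(1,1,-\frac12,-\frac12)$, so that $\sum_j|c_j|=3$. The next lemma replaces a measure $\psi\mu$ with a large density by four measures with small densities. The error per unit mass is logarithmic in the ratio of the densities and does not depend on the length of the paths.

\begin{lema}\label{lem:cut}
Let $\psi$ be a $\mu$-integrable function with values in $\{0\}\cup[1,\infty)$ and let $\theta\in(0,1)$. There are sub-Markov kernels $\Lambda_1,\ldots,\Lambda_4$ on the space of finite paths such that $(\psi\mu)\Lambda_j\le16\theta\mu$ for each $j$ and
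\[
\int\Big\|S-\sum_{j=1}^4c_j\Lambda_jS\Big\|\psi\,d\mu\le\Delta\int_{\{\psi>0\}}\Big(2\log\frac\psi\theta+17\Big)\psi\,d\mu.
\]
\end{lema}

\begin{proof}
Put $m=\mu(\psi)$. The kernels need only be defined on $\{\psi>0\}$.

\emph{Step 1. Completing an initial piece.} Extend each path by cemetery symbols and let $\mathcal A_i$ be the $\sigma$-field generated by its first $i$ terms. Let
\[
M_i=\mu(\psi\,|\,\mathcal A_i),\qquad R=\min\{i\ge1:M_i>\theta\}.
\]
Since $M_i=\psi$ on $\{\tau<i\}$, we have $R\le\tau+1$ on $\{\psi>0\}$. Let $\alpha_0$ be any measurable integer valued function on $\{\psi>0\}$ with $0\le\alpha_0<R$. Define
\[
d_i=\mu(\psi1_{\{\alpha_0=i\}}\,|\,\mathcal A_i),\qquad T=\min\{i\ge1:d_1+\ldots+d_i>\theta\},\qquad\alpha=\alpha_0\wedge T,\qquad\rho=R\wedge T.
\]
Then $\rho$ is a stopping time. Doob's inequality for $(M_i)$ and Markov's inequality for $\sum_id_i$ give
\begin{equation}\label{rho}
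\mu(\rho<\infty)\le2m/\theta.
\end{equation}

If $\alpha\ge1$, let $\Lambda(e,\cdot)$ be the law of $e_{\le\alpha}$ continued from $x_\alpha$ according to $W_{x_\alpha}$. If $\alpha=0$, let $\Lambda(e,\cdot)=0$. For $i\ge1$ we have $\Lambda F=\mu(F\,|\,\mathcal A_i)$ on $\{\alpha=i\}$. So the density of $(\psi\mu)\Lambda$ with respect to $\mu$ is
\[
\sum_{i\ge1}\mu(\psi1_{\{\alpha=i\}}\,|\,\mathcal A_i).
\]
The $i$-th term equals $d_i$ on $\{T>i\}$ and vanishes on $\{T<i\}$. On $\{T=i\}$ it is at most $M_i1_{\{R>i\}}\le\theta$, because $\alpha<R$. Hence
\begin{equation}\label{dom}
(\psi\mu)\Lambda\le2\theta\mu.
\end{equation}

\emph{Step 2. Cancelling the continuation.} For $u\ge0$, \eqref{dom} gives
\[
\int_{\{\alpha\ge1\}}Gu(x_\alpha)\,\psi\,d\mu\le\int(\Lambda S_u)\,\psi\,d\mu\le2\theta\varpi(u).
\]
As $Gu\ge u$, the image of $\psi1_{\{\alpha\ge1\}}\mu$ under $e\mapsto x_\alpha$ has a bounded density $p$ with respect to $\varpi$. As $G$ is self-adjoint, $Gp\le2\theta$.

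Call a path $y$ \emph{heavy} if $S_p(y)>4\theta$. By Markov's inequality, the $W_x$-probability $\beta(x)$ of being heavy is at most $1/2$. Define
\[
\omega_x(y,z)=\begin{cases}0&\text{if both }y,z\text{ are heavy},\\(1-\beta(x))^{-1}&\text{if exactly one is heavy},\\(1-2\beta(x))(1-\beta(x))^{-2}&\text{if neither is heavy}.\end{cases}
\]
Then $0\le\omega_x\le2$, and both marginals of $\omega_x\cdot(W_x\otimes W_x)$ equal $W_x$.

If $\alpha\ge1$, draw $(y,z)$ from this coupling with $x=x_\alpha$. Let $\Lambda'(e,\cdot)$ be the law of $y^*$ followed by $z$, with the common point $x$ written once. If $\alpha=0$, let $\Lambda'(e,\cdot)=0$. By \eqref{bisect}, the density of $(\psi\mu)\Lambda'$ with respect to $\mu$ is
\[
\sum_{i=1}^\tau p(x_i)\,\omega_{x_i}\big((e_{\le i})^*,e_{\ge i}\big)\le2\sum_{i=1}^\tau p(x_i)\Big(1_{\{S_p(e_{\le i})\le4\theta\}}+1_{\{S_p(e_{\ge i})\le4\theta\}}\Big)\le16\theta.
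\]
For $\alpha\ge1$ we have $\Lambda S=S(e_{\le\alpha})+(G\mathbf f-\mathbf f)(x_\alpha)$ and $\Lambda'S=(2G\mathbf f-\mathbf f)(x_\alpha)$. Thus, in all cases,
\begin{equation}\label{half}
\Big\|\sum_{i=1}^\alpha\mathbf f(x_i)-\Lambda S+\frac12\Lambda'S\Big\|\le\frac12.
\end{equation}

\emph{Step 3. Cutting from both ends.} Apply Steps 1 and 2 with $\alpha_0=R-1$, and call the kernels $\Lambda_1,\Lambda_3$. Here $\alpha\ge\rho-1$.

Next apply them to the reversed path, which is legitimate because $\mu$ and $S$ are invariant under reversal. Mark the resulting objects with a tilde, and choose $\tilde\alpha_0=\min(\tilde R-1,\tau-\alpha)$. Call the kernels $\Lambda_2,\Lambda_4$. Here $\min(\tilde\rho-1,\tau-\alpha)\le\tilde\alpha\le\tau-\alpha$.

The first $\alpha$ and the last $\tilde\alpha$ terms of $e$ do not overlap, and the number of terms between them is at most
\[
\Gamma=(\tau+2-\rho-\tilde\rho)_+.
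\]
We regard $\Gamma$ as defined on all paths, with $\Gamma=0$ if $\rho$ or $\tilde\rho$ is infinite. By \eqref{half},
\begin{equation}\label{rest}
\Big\|S-\sum_jc_j\Lambda_jS\Big\|\le\Gamma+1\quad\text{on }\{\psi>0\}.
\end{equation}

\emph{Step 4. The middle piece is short.} Let $A$ be the set of paths $(x_1,\ldots,x_i)$, $i\ge1$, such that $\rho=i$ for paths beginning in this way, and put $w(x)=W_x(\{y:y^*\in A\})$. Define $\tilde w$ likewise from $\tilde\rho$. For $i\ge0$, the equality $\Gamma=i+1$ means that $\rho+i=\tau+1-\tilde\rho$. So \eqref{bisect} and the Markov property give
\[
\mu(\Gamma=i+1)=\langle w,Q^i\tilde w\rangle.
\]
By \eqref{bisect} and \eqref{rho},
\[
\langle w,Gw\rangle=\int_{\{\rho\le\tau\}}S_w(e_{\ge\rho})\,d\mu\le\mu(S_w)=\varpi(w)=\mu(\rho\le\tau)\le2m/\theta,
\]
and the same bound holds for $\tilde w$. Consequently
\[
\mu(\Gamma>i)=\langle G^{1/2}w,Q^iG^{1/2}\tilde w\rangle\le\frac{2m}\theta e^{-i/\Delta},\qquad i=0,1,\ldots
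\]
Integration by parts yields $\int_{\{\Gamma>0\}}e^{\Gamma/(2\Delta)}d\mu\le8m/\theta$. On $\{\psi>0\}$, the inequality $xy\le x\log x+e^y$ with $x=\psi/\theta\ge1$ and $y=\Gamma/(2\Delta)$ gives
\[
\psi\Gamma\le2\Delta\Big(\psi\log\frac\psi\theta+\theta e^{\Gamma/(2\Delta)}1_{\{\Gamma>0\}}\Big).
\]
It remains to integrate and use \eqref{rest}.
\end{proof}

\section{The main tool. An inequality for independent excursions}\label{sec:tool}

Let $H(\zeta)$ denote the relative entropy of a probability measure $\zeta$ with respect to $\mu$. We first use Lemma \ref{lem:cut} to show that each coordinate of $S$ satisfies Bernstein's moment condition with variance parameter $v$.

\begin{lema}\label{lem:bern}
If $H=H(\zeta)<\infty$, then $\|\zeta(S)\|\le\sqrt{2vH}+L\Delta H$.
\end{lema}

\begin{proof}
Let $f$ or $-f$ be a coordinate of $\mathbf f$, and let $u\ge68\Delta$. Apply Lemma \ref{lem:cut} with $\psi=1_{\{S_f>u\}}$ and $\theta=e^{-u/(8\Delta)}$, and put $m=\mu(S_f>u)$. Each measure $(\psi\mu)\Lambda_j$ has mass at most $m$ and density at most $16\theta$. So its density has $L^2(\mu)$ norm at most $4\sqrt{\theta m}$, and
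\[
um\le\int S_f\psi\,d\mu\le12\sqrt{\theta mv}+\Big(\frac u4+17\Delta\Big)m\le12\sqrt{\theta mv}+\frac{um}2.
\]
Hence $m\le576\,\theta v/u^2$. Using Chebyshev's inequality for $u<68\Delta$, we get
\[
\mu(|S_f|>u)\le5000\,vu^{-2}e^{-u/(8\Delta)}\quad\text{for all }u>0.
\]
With $\Delta'=40000\Delta$ it follows that, for integers $i\ge3$,
\[
\mu(|S_f|^i)\le5000\,v\,i\,(i-3)!\,(8\Delta)^{i-2}\le\tfrac12\,i!\,v(\Delta')^{i-2}.
\]
Summing the exponential series gives $\log\mu(e^{yS_f})\le vy^2/(2(1-\Delta'y))$ for $0<y<1/\Delta'$. By the entropy inequality,
\[
\zeta(S_f)\le\inf_{0<y<1/\Delta'}\Big(\frac Hy+\frac{vy}{2(1-\Delta'y)}\Big)=\sqrt{2vH}+\Delta'H.\qedhere
\]
\end{proof}

Add to the space of paths an empty path $\emptyset$, with $S(\emptyset)=0$ and $\tau(\emptyset)=0$, and put $\mu'=\frac34\mu+\frac14\delta_\emptyset$. The unused quarter will later absorb the fluctuations of the number of excursions. This is why we obtain the constant $3$ itself rather than $3+\eta$.

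\begin{lema}\label{lem:transport}
If $H=H(\zeta)<\infty$, there are Markov kernels $\Pi_1,\ldots,\Pi_4$ such that $\zeta\Pi_j=\mu'$ for each $j$ and
\[
\int\Big\|S-\sum_{j=1}^4c_j\Pi_jS\Big\|\,d\zeta\le\sqrt{2vH}+L\Delta H.
\]
\end{lema}

\begin{proof}
Let $\varphi=d\zeta/d\mu$ and $A=\{\varphi>5/4\}$. The integrand in $H=\int(\varphi\log\varphi-\varphi+1)\,d\mu$ is nonnegative, and on $A$ it is at least a universal multiple of $\varphi(1+\log\varphi)$. Thus
\begin{equation}\label{entr}
\int_A\varphi(1+\log\varphi)\,d\mu\le LH.
\end{equation}
On $A$ take the kernels $\Lambda_j$ of Lemma \ref{lem:cut} for $\psi=\varphi1_A$ and $\theta=1/128$. For $e\notin A$ put
\[
\Lambda_1(e,\cdot)=\Lambda_2(e,\cdot)=\tfrac12\delta_e,\qquad\Lambda_3(e,\cdot)=\Lambda_4(e,\cdot)=0.
\]
The function $D=S-\sum_jc_j\Lambda_jS$ vanishes off $A$, so $\zeta(\|D\|)\le L\Delta H$ by Lemma \ref{lem:cut} and \eqref{entr}. The measures $\zeta_j=\zeta\Lambda_j$ satisfy $\zeta_j\le(\frac58+\frac18)\mu=\frac34\mu$. Let $m_j\le3/4$ be their masses and define
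\[
\Pi_j(e,\cdot)=\Lambda_j(e,\cdot)+\big(1-\Lambda_j1(e)\big)\frac{\mu'-\zeta_j}{1-m_j}.
\]
These are Markov kernels and $\zeta\Pi_j=\mu'$. Since $\mu'(S)=0$ and $\sum_jc_j\zeta_j(S)=\zeta(S)-\zeta(D)$,
\[
S-\sum_jc_j\Pi_jS=\zeta(S)+D-\zeta(D)-\sum_jc_j(\Lambda_j1-m_j)\frac{\zeta_j(S)}{1-m_j}.
\]
We have $\|\zeta_j(S)\|/(1-m_j)\le3\mu(\tau)\le3\Delta$. The function $\Lambda_j1$ takes values in $[0,1]$, has $\zeta$-mean $m_j$ and is constant off $A$. Hence $\zeta(|\Lambda_j1-m_j|)\le2\zeta(A)\le LH$. Lemma \ref{lem:bern} bounds the remaining term $\zeta(S)$.
\end{proof}

Let now $e_1,e_2,\ldots$ be independent excursions, and put $\Sigma_k=S(e_1)+\ldots+S(e_k)$ and $z(k)=\E\|\Sigma_k\|$.

\begin{prop}\label{prop:blocks}
Let $N\ge1$ and let $J$ be binomial with parameters $N$ and $3/4$. For all $t>0$,
\[
\P\Big(\max_{k\le N}\|\Sigma_k\|>3\E z(J)+\sqrt{2Nvt}+L\Delta t\Big)\le e^{-t}.
\]
\end{prop}

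\begin{proof}
It suffices to show that for every stopping time $\kappa\le N$ and every event $A$ determined by $e_1,\ldots,e_N$ with $\P(A)=e^{-h}>0$,
\begin{equation}\label{cond}
\E\big(\|\Sigma_\kappa\|\,\big|\,A\big)\le3\E z(J)+\sqrt{2Nvh}+L\Delta h.
\end{equation}
Indeed, let $A$ be the event in the proposition and let $\kappa$ be the first time its level is exceeded, or $N$ if there is none. Then \eqref{cond} forces $h\ge t$. As $\|\Sigma_\kappa\|$ is integrable, by approximation we may assume in \eqref{cond} that $A$ is a finite union of product sets.

We work under $\P(\cdot\,|\,A)$, with expectation $\E_A$. Let $\zeta^i$ be the conditional law of $e_i$ given $e_1,\ldots,e_{i-1}$, and let $H_i=H(\zeta^i)$. The chain rule for entropy gives $\sum_{i\le N}\E_AH_i=h$. Let $\Pi^i_j$ be the kernels of Lemma \ref{lem:transport} for $\zeta^i$. Each $\zeta^i$ takes finitely many values, so these kernels depend measurably on the past. Put
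\[
Y^j_k=\sum_{i=1}^k\Pi^i_jS(e_i).
\]
For each $j$ this is a martingale, because $\zeta^i\Pi_j^iS=\mu'(S)=0$.

Fix $j$. Given $e_1,\ldots,e_N$, draw independent paths $e_i'$ with laws $\Pi^i_j(e_i,\cdot)$. Conditionally on $(e_l,e'_l)_{l<i}$, the path $e'_i$ has law $\zeta^i\Pi_j^i=\mu'$. So the $e_i'$ are i.i.d. with law $\mu'$. Moreover $Y_N^j$ is the conditional expectation of $\sum_iS(e_i')$ given $e_1,\ldots,e_N$. Optional sampling and Jensen's inequality give
\[
\E_A\|Y^j_\kappa\|\le\E_A\|Y^j_N\|\le\E z(J).
\]
By Lemma \ref{lem:transport},
\[
\E_A\|\Sigma_\kappa\|\le\sum_j|c_j|\,\E_A\|Y^j_\kappa\|+\sum_{i=1}^N\E_A\big(\sqrt{2vH_i}+L\Delta H_i\big),
\]
and \eqref{cond} follows from the Cauchy--Schwarz inequality.
\end{proof}

\section{Concentration for empirical processes of reversible Markov chains}\label{sec:upper}

\subsection{Bounded classes}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
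We may assume that $t\ge1$, as otherwise $4e^{-t}>1$. Since $Z\le n$, we may also assume that $\Delta t\le n/1200$.

By the definition of $Q$, the stationary chain can be realized as a concatenation of independent paths $e_0,e_1,\ldots$, where $e_0$ has law $\int W_x\,\pi(dx)$ and the others have law $\mu$. Let $\tau_i$ be their lengths. Then $\P(\tau_0>i)=\pi(Q^i1)\le(1-1/\Delta)^i$, so
\begin{equation}\label{tau0}
\E\tau_0\le\Delta,\qquad\P(\tau_0>\Delta t+1)\le e^{-t}.
\end{equation}
Put
\[
\kappa=\min\{k\ge0:\tau_0+\ldots+\tau_k\ge n\},\qquad\tau'=\tau_0+\ldots+\tau_\kappa-n+1.
\]
The variable $\tau'$ is the length of the part of $e_\kappa$ starting at time $n-1$. As $X_{n-1}$ has law $\pi$, it is distributed as $\tau_0$. Clearly
\begin{equation}\label{compare}
\big|Z-\|\Sigma_\kappa\|\big|\le\tau_0+\tau'.
\end{equation}

Let $N=\lceil(\sqrt n+2\sqrt{\Delta t})^2/a\rceil$ and $y=\sqrt{Na}$. Since $a\le\Delta t$,
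\[
\sqrt n+2\sqrt{\Delta t}\le y\le\sqrt n+3\sqrt{\Delta t},\qquad y^2\le1.2\,n.
\]
Because $\tau\ge0$, we have $\mu(e^{-u\tau})\le\exp(-ua+u^2\mu(\tau^2)/2)$ for $u\ge0$. Chernoff's bound and \eqref{moments} give
\begin{equation}\label{count}
\P(\kappa>N)\le\P(\tau_1+\ldots+\tau_N<n)\le\exp\Big(-\frac{(y^2-n)^2}{4\Delta y^2}\Big)\le e^{-t}.
\end{equation}
Again by \eqref{moments},
\begin{equation}\label{gauss}
\sqrt{2Nvt}=\sigma y\sqrt{2t}\le\sigma\sqrt{2nt}+6\Delta t.
\end{equation}

It remains to compare $\E z(J)$ with $\E Z$. Since $\kappa$ is a bounded stopping time, optional sampling, \eqref{tau0} and \eqref{compare} give, for every $k$,
\[
z(k)\le\E\|\Sigma_{k\wedge\kappa}\|+\E\sum_{\kappa<i\le k}\tau_i\le\E Z+2\Delta+\E(\tau_0+\ldots+\tau_k-n)_+.
\]
Take $J$ independent of the paths. Then $Y=\tau_1+\ldots+\tau_J$ is distributed as a sum of $N$ independent copies of $\tau$ under $\mu'$. So $\E Y\le0.9\,n$ and $\Var Y\le2.4\,n\Delta$. The inequality $(x-u)_+\le x^2/(4u)$ with $u=n/10$ gives $\E(Y-n)_+\le6\Delta$. Hence
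\begin{equation}\label{means}
\E z(J)\le\E Z+9\Delta.
\end{equation}
Now discard the event in Proposition \ref{prop:blocks} and the events $\{\kappa>N\}$, $\{\tau_0>\Delta t+1\}$ and $\{\tau'>\Delta t+1\}$. By \eqref{tau0} and \eqref{count} their total probability is at most $4e^{-t}$. Outside them, \eqref{compare}, \eqref{gauss} and \eqref{means} give the required bound on $Z$.
\end{proof}

\subsection{Unbounded classes and arbitrary starting points}

\begin{proof}[Proof of Theorem \ref{thm:drift}]
The letter $B$ denotes constants depending only on $P,V,x,s$.

We first check \eqref{gap}. Its first part was recalled at the beginning of Section \ref{sec:lower}. Since $\pi=\pi P\ge\delta\pi(C)\nu$, the measure $\nu$ has a density with respect to $\pi$. As $\nu(C)>0$, the set $C'=C\cap\{d\nu/d\pi\ge\va\}$ has positive $\pi$-measure for some $\va>0$. For $y\in C'$ we have $P(y,\cdot)\ge\delta\va\pi(C')\pi_{C'}$. Thus Theorem \ref{thm:bounded} applies with $\Delta\le B$.

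Put $F=(\log V)^s\le BV^{1/4}$ and $v_0=V(x)+b/\lambda$. By \eqref{drift}, $\pi V\le v_0$ and $\E_xV(X_i)\le v_0$ for all $i$. The maximal coupling theorem \cite{Gol} provides a copy $X$ of the chain started at $x$, a stationary copy $X'$ and a random time $T$ such that $X_i=X_i'$ for $i\ge T$ and
\[
\P(T>i)\le\|P^i(x,\cdot)-\pi\|_{TV}\le B\varrho^i.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{start}
\E_\pi Z\le\E_xZ+\sum_{i\ge0}\E\big(F(X_i)+F(X_i')\big)1_{\{T>i\}}\le\E_xZ+B.
\end{equation}

Let $R=v_0n^4e^{4t}$, and let $\hat Z$ and $\hat\sigma$ correspond to the class $\{g1_{\{V\le R\}}:g\in\G\}$. This class is bounded by $(\log R)^s\le B(t+\log n)^s$. We have
\[
\pi(F^21_{\{V>R\}})^{1/2}\le BR^{-1/4}\le B/(ne^t).
\]
Using \eqref{start}, \eqref{vargap} and the triangle inequality for the seminorm $\sigma(\cdot)$, we get
\begin{equation}\label{trunc}
\E_\pi\hat Z\le\E_xZ+B,\qquad\hat\sigma\sqrt{2nt}\le\sigma\sqrt{2nt}+B.
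\end{equation}
With probability at least $1-2e^{-t}$ we have $T\le Bt$ and $V(X_i)\le R$ for all $i<n$. On this event
\[
Z(X)\le\hat Z(X)+n\pi(F1_{\{V>R\}})\le\hat Z(X')+Bt(t+\log n)^s.
\]
Apply Theorem \ref{thm:bounded} to $\hat Z(X')/(2(\log R)^s)$ and use \eqref{trunc} to finish the proof.
\end{proof}

\end{document}
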